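# Offline Inverse Reinforcement Learning in Q-Space: A Model-Error Threshold Between Polynomial Time and PPAD-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based offline inverse reinforcement learning can be carried out in Q-space, by alternating a concave Q-update with a softmax policy update. The OIDP method of Zhao et al. does this with real transitions in the expert term and learned dynamics elsewhere. We determine how much model error this scheme tolerates before its fixed points become hard to compute. We study the population objective on finite MDPs, with a fully supported expert and fixed temperature and quadratic regularizer.

Let $\varepsilon$ be the relative error of the model's one-step prediction of the expert's state occupancy, and let $d_{\min}$ be the smallest such occupancy. For fixed points whose occupancy is within a sufficiently large constant factor of the expert's, the threshold is
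$$\varepsilon\asymp(1-\gamma)^{3/2}/\log(e/d_{\min}).$$
Below a small multiple of this value there is at most one such fixed point, and if it exists it can be approximated in polynomial time. At a large multiple there can be exponentially many, and finding an approximate fixed point is PPAD-hard. We also show that maximizing the Q-space objective globally is NP-hard even with an exact model, when the discount factor is part of the input.

## 1 Introduction

Inverse reinforcement learning (IRL) infers a reward and a policy from demonstrations. Its usual formulation is a minimax game between the two [1]. IQ-Learn [2] represents both by one soft Q-function, with the aim of making training stable. When the environment is unavailable, the policy's rollouts can come from a learned model.

Zhao et al. [3] combine these ideas in OIDP. They prove that each Q-update is concave for a fixed policy (their Lemma 3.1). They also bound the discrepancy from the true objective in terms of the $\ell_1$ model error, amplified by the horizon $H=1/(1-\gamma)$ (their Theorem 3.4). These results do not say whether the alternation has a unique limit, or whether a limit can be found efficiently. One would hope for both once the model error is well below $1/H$. Earlier analyses identify nonconvexity and compounding errors in related objectives, but do not settle this question (Appendix A).

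We show that this hope fails, and we find the accuracy that is needed. The cause is the use of two transition kernels in one objective. Their disagreement adds a policy-dependent term to the recovered reward. Through this term, one state's policy can control another's with almost no influence in return, which is enough to simulate circuits.

The paper makes three contributions, all for finite MDPs with a fully supported expert. (1) We solve the Q-update in closed form. When $\varepsilon$ is a small multiple of $H^{-3/2}/\log(e/d_{\min})$, we prove that a fixed point with occupancy comparable to the expert's is unique and efficiently computable, if one exists (Sec. 3.1, 3.2). (2) We prove a matching lower bound. At a constant multiple of the same error, finding an approximate fixed point is PPAD-hard, even though all of them have occupancy comparable to the expert's (Sec. 3.3). (3) We prove that the global maximization by which [3] defines its solution is NP-hard with no model error (Sec. 3.4).

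## 2 Preliminary

An instance has a finite state set, finite action sets $\mathcal A(s)$, an initial distribution $p_0$, a discount $\gamma=1-1/H\in(0,1)$, true dynamics $P$, a model $\hat P$, a penalty $U(s,a)\le0$, and an expert $\pi_E$. All inputs are rational.

The expert's normalized state and state-action occupancies under $P$ are $d_E$ and $\rho_E$. We assume that $\rho_E>0$ and that every state is reachable under $\hat P$.

For a policy $\pi$ with positive entries, $d$ and $\rho$ denote its occupancies **under the model**. Such policies correspond bijectively to the positive solutions of
$$d(s')=(1-\gamma)p_0(s')+\gamma\sum_{s,a}\rho(s,a)\hat P(s'|s,a),\qquad d(s)=\sum_a\rho(s,a). \tag{1}$$
Let $\mathbb T$ be the space of solutions of the homogeneous version of (1).

### 2.1 The OIDP objective

Fix rational $\alpha,\beta>0$ and put $\lambda=2\alpha\beta$. Define
$$V^\pi(s)=\mathbb E_{a\sim\pi}[Q(s,a)-\alpha\log\pi(a|s)],\qquad \mathcal T^\pi Q=Q-\gamma PV^\pi,\qquad \hat{\mathcal T}^\pi Q=Q-\gamma\hat PV^\pi.$$
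The recovered reward is $r=\hat{\mathcal T}^\pi Q-U$, and the objective is
$$\mathcal J(Q;\pi)=\mathbb E_{\rho_E}[\mathcal T^\pi Q]-\mathbb E_\rho[r]+\alpha\mathbb E_\rho[\log\pi]-\beta\mathbb E_\rho[r^2]. \tag{2}$$
This is Eq. 10 of [3], with the quadratic regularizer of their Sec. 3.4, weighted as in their Eq. 42. The function $Q$ is tabular and unconstrained.

### 2.2 Fixed points, coverage and model error

OIDP ascends (2) in $Q$ with the policy and its rollouts held fixed. It then fits the policy to $\operatorname{softmax}(Q/\alpha)$. Let $Q_\pi$ maximize $\mathcal J(\cdot;\pi)$. We call $\pi$ an **$\eta$-fixed point** if
$$\left|\log\frac{\pi(a|s)}{\pi(a'|s)}-\frac{Q_\pi(s,a)-Q_\pi(s,a')}{\alpha}\right|\le\eta\quad\text{for all }s,a,a'. \tag{3}$$
A **fixed point** has $\eta=0$. With exact expectations, these are the rest points of the alternation, whatever its step sizes.

For $C\ge1$, a policy is **$C$-covered** if $\rho_E/C\le\rho\le C\rho_E$. We write $\mathcal K_C$ for the polytope of such occupancies.

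We measure model error on the expert's data:
$$b(s')=\gamma\sum_{s,a}\rho_E(s,a)(\hat P-P)(s'|s,a),\qquad \varepsilon=\max_s\frac{|b(s)|}{d_E(s)},\qquad \ell=\log\frac{e}{\min_sd_E(s)}. \tag{4}$$
Thus $d_E+b$ is the state occupancy predicted by pushing $\rho_E$ through the model once. An entrywise bound $|\hat P-P|\le\varepsilon'P$ implies $\varepsilon\le\varepsilon'$.

### 2.3 Two hard problems

An instance of PURE-CIRCUIT is a set of nodes, each the output of exactly one gate. Every gate involves three distinct nodes. A solution assigns values in $\{0,1,\bot\}$ subject to two rules.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [4, Theorem 2.1]. We also use that approximating MAX-CUT within any factor larger than $16/17$ is NP-hard [5].

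## 3 Method

We first express fixed points as solutions of an equation in occupancy space. We then show that this equation is strongly monotone below the threshold and can encode circuits above it. Last, we treat global maximization.

### 3.1 The Q-update in closed form

For a positive occupancy $\rho$, let $c=c_\rho$ be the unique solution of
$$d(s')c(s')=b(s')+\gamma\sum_{s,a}\rho(s,a)\hat P(s'|s,a)c(s). \tag{5}$$
So $c$ is the model error carried forward by the learner's policy, per unit of occupancy. Define
$$F(\rho)(s,a)=\lambda\log\pi(a|s)-\frac{\rho_E(s,a)}{\rho(s,a)}-c_\rho(s)-2\beta U(s,a).$$

**Lemma 3.1.** *The maximizer $Q_\pi$ is unique, and its reward satisfies*
$$2\beta r(s,a)=\frac{\rho_E(s,a)}{\rho(s,a)}-1+c_\rho(s). \tag{6}$$
*A policy is a fixed point if and only if $F(\rho)\perp\mathbb T$.*

See Appendix C.1. Without the term $c_\rho$, the map $F$ is the gradient of a convex function.

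**Proposition 3.2.** *If $\varepsilon=0$, there is exactly one fixed point. Its occupancy minimizes*
$$\mathrm{KL}(\rho_E\|\rho)+\lambda\mathbb E_\rho[\log\pi]-2\beta\mathbb E_\rho[U]$$
*subject to (1). The same holds for every model if the expert term of (2) uses $\hat{\mathcal T}^\pi$ in place of $\mathcal T^\pi$.*

See Appendix C.2. Any loss of uniqueness therefore comes from mixing the two kernels.

### 3.2 Tractability below the threshold

Write $\|f\|_\rho^2=\mathbb E_\rho[f^2]$. The function $c_\rho$ can have size $\varepsilon H\ell$. The next lemma shows that differentiating it costs only a further factor $\sqrt H$.

**Lemma 3.3.** *Let $\rho\in\mathcal K_C$, and let $\dot c$ be the derivative of $c_\rho$ in a direction $\dot\rho\in\mathbb T$. Then*
$$\|\dot c\|_\rho\le2\sqrt2\,C^2\varepsilon H^{3/2}\ell\;\|\dot\rho/\rho\|_\rho.$$

The proof in Appendix C.3 bounds the quadratic variation of $c$ along the time-reversed chain.

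**Theorem 3.4.** *Fix $\alpha,\beta$ and $C$, and suppose that*
$$\varepsilon\le\frac1{6C^3H^{3/2}\ell}.$$
*Then there is at most one $C$-covered fixed point. If one exists, Algorithm 1 converges to it and returns a $C$-covered $\eta$-fixed point in time polynomial in the input size and $\log(1/\eta)$.*

The algorithm is in Appendix B and the proof is in Appendix C.4. The contraction rate depends only on $C$ and $\lambda$.

### 3.3 Hardness at the threshold

Our main result shows that this condition cannot be relaxed by more than a constant factor, by any polynomial-time algorithm, unless every problem in PPAD is solvable in polynomial time.

**Theorem 3.5.** *For every fixed $\alpha,\beta>0$ there are constants $A,C,H_0$ such that the following holds for every perfect square $H\ge H_0$. It is PPAD-hard to find an $H^{-1/4}$-fixed point, even on instances where*

1. *each state has at most two actions and the expert is uniform;*
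2. *a fixed point exists, and every $H^{-1/4}$-fixed point is $C$-covered;*
3. *both $\varepsilon$ and $\max_{s,a}\|P(\cdot|s,a)-\hat P(\cdot|s,a)\|_1$ are at most $A/(H^{3/2}\ell)$.*

*For every $n$ there is also an instance with properties 1–3 that has $O(n+H\log(nH))$ states and at least $2^n$ fixed points. Both statements hold for $U=0$, and for any $U$ that vanishes wherever $\hat P(\cdot|s,a)=P(\cdot|s,a)$.*

The proof is in Appendix C.5. Its idea is as follows. Two states choose between the same two absorbing states. The long horizon pins down the sum of their choices and leaves the difference free to store a bit. With an exact model, this bit has almost no downstream effect. An accumulated model error $\delta\approx\varepsilon H\ell$ makes it shift the recovered reward in the absorbing states by order $\delta$.

Another state reads the bit by entering one of those absorbing states with probability $H^{-1/2}$. It receives a signal of order $\delta\sqrt H$, while disturbing the other equations by only $O(1)$. Once $\delta\sqrt H$ is a large constant, this is a one-way wire.

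On these instances, $H$ times the $\ell_1$ model error is $O(H^{-1/2})$. Hardness thus begins well below the scale $1/H$ suggested by the objective-gap bound of [3]. Without a lower bound on the occupancies, no positive tolerance suffices.

**Corollary 3.6.** *For every fixed $\alpha,\beta>0$ there are constants $\gamma<1$ and $\eta>0$ with the following property. For every fixed $\bar\varepsilon>0$, finding an $\eta$-fixed point is PPAD-hard on instances with $\max_{s,a}\|P(\cdot|s,a)-\hat P(\cdot|s,a)\|_1\le\bar\varepsilon$.*

### 3.4 The global objective

Zhao et al. define their solution as a maximizer of $\mathcal J(Q)=\mathcal J(Q;\operatorname{softmax}(Q/\alpha))$. This differs from finding a fixed point, because the weights in the regularizer now vary with $Q$. An exact model does not make this problem tractable.

**Theorem 3.7.** *Fix $\alpha,\beta>0$ and let $\gamma$ be part of the input. It is NP-hard to approximate $\sup_Q\mathcal J(Q)$ within additive error $\alpha(1-\gamma)$. This holds with $\hat P=P$, $U=0$, a uniform expert, at most two actions per state, and $H$ polynomial in the number of states.*

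See Appendix C.6.

## 4 Conclusion

Concave Q-updates and a small model error do not by themselves make Q-space IRL tractable. For $C$-covered fixed points with $C$ a large constant, the boundary is $\varepsilon\asymp H^{-3/2}/\ell$. Evaluating the expert term in the model restores a convex fixed-point problem at every error level, although it changes the solution.

The results concern the tabular population objective and the statewise residual (3). Our lower bounds are about computing the method's solutions, and do not say that a policy with good return is hard to find. Below the threshold and with $\varepsilon>0$, we make no claim about fixed points that are not covered. We have not optimized the constants or their dependence on $\alpha$, $\beta$ and $C$.

## A Related work

**Q-space imitation.** The closest analysis besides [3] is LS-IQ [6]. It computes the optimal reward under a policy-dependent quadratic regularizer with a single transition kernel. It also observes that the softmax policy then fails to solve the inner minimization, and corrects the policy update. Formula (6) is the analogue of its reward formula with two kernels.

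Schlaginhaufen and Kamgarpour [7] show that empirical maximum-likelihood IRL can be nonconvex under stochastic dynamics, and note that its tractability is unclear. Their objective differs from (2), and we do not settle their question. Xu et al. [8] prove a statistical lower bound for IQ-Learn. To our knowledge, no computational lower bound or model-error threshold was known for (2).

**Equilibrium computation.** PPAD-hardness is known for stationary equilibria of stochastic games [9] and mean-field games [10]. Anagnostides et al. [11] prove a transition from tractability to PPAD-hardness for performative prediction. Those reductions can design the payoffs or the environment's response to the learner. Here there is one agent, the kernels do not depend on the policy, and the reward is dictated by (6). The circuit has to be built from the model error.

**Borrowed tools.** Uniqueness through monotonicity goes back to Lasry and Lions [12]. The correspondence between occupancy-dependent rewards and convex programs used in Proposition 3.2 appears in [13]. Lemma 3.3 adapts the total-variance argument of [14] to the reversed chain. Algorithm 1 is the standard projection method [15].

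## B Algorithmic pseudocode

Let $\|x\|_E^2=\sum_{s,a}x(s,a)^2/\rho_E(s,a)$. Put $m_0=1/(2C^2)$ and $L_0=C(\lambda+C+1)$.

**Algorithm 1.** Start from any $\rho\in\mathcal K_C$ and repeat:

1. Solve (5) and evaluate $F(\rho)$.
2. Form $\rho-(m_0/L_0^2)\,\rho_EF(\rho)$, where the product is entrywise.
3. Replace $\rho$ by the $\|\cdot\|_E$-projection of this point onto $\mathcal K_C$.

Return $\pi(a|s)=\rho(s,a)/d(s)$.

## C Theoretic proofs

### C.1 Proof of Lemma 3.1

For fixed $\pi$, the map $Q\mapsto r$ is an affine bijection. Let $\hat P^\pi$ be the state transition matrix. Then
$$V^\pi=(I-\gamma\hat P^\pi)^{-1}\mathbb E_\pi[r+U-\alpha\log\pi],\qquad \mathbb E_{\rho_E}[\mathcal T^\pi Q]=\langle\rho_E,r+U\rangle+\langle b,V^\pi\rangle.$$
By (5), the row vector $b(I-\gamma\hat P^\pi)^{-1}$ has entries $d(s)c(s)$. Hence
$$\mathcal J(Q;\pi)=\langle\rho_E-\rho+\rho c,\;r\rangle-\beta\langle\rho,r^2\rangle+\text{const}.$$
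This is strictly concave in $r$, and its maximizer is (6).

It follows that $\tilde Q=2\beta(Q_\pi-\alpha\log\pi)$ is the ordinary action-value function of $\pi$ in the model, for the reward $-F(\rho)-1$. Condition (3) reads
$$|\tilde Q(s,a)-\tilde Q(s,a')|\le\lambda\eta. \tag{7}$$
For any policy, a reward has action-independent action values exactly when it has the form $v-\gamma\hat Pv$ for a state function $v$. These rewards include the constants and form $\mathbb T^\perp$. This proves the second claim. ∎

For later use, put $w(s,a)=2\beta\rho(s,a)r(s,a)$ and $w(s)=\sum_aw(s,a)=d_E(s)-d(s)+d(s)c(s)$. Equations (1), (5), (6) and the expert's flow equation under $P$ give
$$w(s,a)=w(s)\pi(a|s)+d_E(s)(\pi_E-\pi)(a|s),\qquad w(s')=\gamma\sum_{s,a}w(s,a)\hat P(s'|s,a). \tag{8}$$

### C.2 Proof of Proposition 3.2

In both cases the term $\langle b,V^\pi\rangle$ is absent from C.1, so $c$ is absent from $F$. Then $F$ is the gradient of the stated function.

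The term $\mathbb E_\rho[\log\pi]$ is convex in $\rho$ by the log-sum inequality. Since $\rho_E>0$, the KL term is strictly convex and diverges when any coordinate of $\rho$ tends to zero. So there is a unique minimizer. It is positive and is characterized by $F(\rho)\perp\mathbb T$. ∎

### C.3 Proof of Lemma 3.3

Define the reversed kernel
$$B(s',s)=\frac{\gamma}{d(s')}\sum_a\rho(s,a)\hat P(s'|s,a).$$
It satisfies $B\mathbf1\le\mathbf1$ and $dB=\gamma d$. Hence $B^k\mathbf1(s)\le\min\{1,\gamma^k/d(s)\}$. Splitting the sum at $k=\lceil H\log(1/d(s))\rceil$ gives
$$\sum_{k\ge0}B^k\mathbf1(s)\le H\left(2+\log\frac1{d(s)}\right)\le H(1+\log C+\ell)\le2CH\ell.$$

Put $g=b/d$, so that $|g|\le C\varepsilon$ and $c=g+Bc$. With $M=2C^2\varepsilon H\ell$, we obtain $|c|\le\sum_kB^k|g|\le M$.

Let $\Gamma(s')=\sum_sB(s',s)(c(s)-c(s'))^2$. Expanding the square gives
$$\Gamma\le B(c^2)-2c(c-g)+c^2=B(c^2)-c^2+2cg.$$
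The first two terms telescope under $\sum_kB^k$, so
$$\sum_kB^k\Gamma\le2M^2. \tag{9}$$

Now differentiate (5), using $\dot d(s')=\gamma\sum_{s,a}\dot\rho(s,a)\hat P(s'|s,a)$. With $h=\dot\rho/\rho$, this gives $\dot c=\zeta+B\dot c$, where
$$\zeta(s')=\frac\gamma{d(s')}\sum_{s,a}\rho(s,a)\hat P(s'|s,a)\,h(s,a)\,(c(s)-c(s')).$$
Put $Y(s')=\frac{\gamma}{d(s')}\sum_{s,a}\rho(s,a)\hat P(s'|s,a)h(s,a)^2$. Cauchy–Schwarz gives $\zeta^2\le\Gamma Y$. A second application, together with (9), gives
$$\dot c^2=\Big(\sum_kB^k\zeta\Big)^2\le\Big(\sum_kB^k\Gamma\Big)\Big(\sum_kB^kY\Big)\le2M^2\sum_kB^kY.$$
Integrate against $d$. Since $dB^k=\gamma^kd$ and $\langle d,Y\rangle=\gamma\|h\|_\rho^2$, we get $\|\dot c\|_\rho^2\le2M^2H\|h\|_\rho^2$. ∎

### C.4 Proof of Theorem 3.4

Keep the notation of C.3 and put $\bar h(s)=\mathbb E_{a\sim\pi}h(s,a)$. The derivative of $F$ is
$$\dot F=\lambda(h-\bar h)+(\rho_E/\rho)h-\dot c.$$
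Lemma 3.3 and the hypothesis give $\|\dot c\|_\rho\le\|h\|_\rho/(2C)$. Therefore
$$\langle\dot\rho,\dot F\rangle=\lambda\|h-\bar h\|_\rho^2+\mathbb E_{\rho_E}[h^2]-\mathbb E_\rho[h\dot c]\ge\frac{\|h\|_\rho^2}{2C}\ge m_0\|\dot\rho\|_E^2.$$
Also $\|\dot F\|_\rho\le(\lambda+C+1)\|h\|_\rho$, which gives $\|\rho_E\dot F\|_E\le L_0\|\dot\rho\|_E$.

Integrate these bounds along segments of $\mathcal K_C$. They show that $\rho\mapsto\rho_EF(\rho)$ is $m_0$-strongly monotone and $L_0$-Lipschitz in $\|\cdot\|_E$. Projection is nonexpansive, so one iteration contracts distances by the factor $(1-m_0^2/L_0^2)^{1/2}$.

By Lemma 3.1, the occupancy $\rho^*$ of a $C$-covered fixed point is fixed by the iteration. It is therefore unique, and the iterates converge to it.

The reward $F(\rho^*)$ has action-independent action values under every policy. At any $\rho\in\mathcal K_C$, the left side of (7) is thus at most
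$$2H\|F(\rho)-F(\rho^*)\|_\infty\le\frac{2HL_0\|\rho-\rho^*\|_E}{\sqrt{\min\rho_E}}.$$
The diameter of $\mathcal K_C$ is at most $C$. For $\eta\le1/2$, it follows that $O_{C,\lambda}(\log(H/(\eta\min\rho_E)))$ iterations suffice.

Each projection is a rational convex quadratic program, which is solvable exactly in polynomial time [16]. Rounding to polynomially many digits before each projection keeps the bit lengths polynomial. By contraction, the accumulated error is at most a constant times the error of one rounding. ∎

### C.5 Proof of Theorem 3.5 and Corollary 3.6

**Step 1: from circuits to affine forms.** Consider forms
$$L_j(X)=\theta_j+\sum_iW_{ji}X_i,\qquad j=1,\dots,n,$$
where $|\theta_j|\le1$, $W_{ji}\in\{0,\pm1\}$, and each row and column of $W$ has at most two nonzero entries. Call $X\in[-1,1]^n$ *consistent* if, for all $j$,
$$L_j(X)\ge\tfrac14\Rightarrow X_j\ge\tfrac34,\qquad L_j(X)\le-\tfrac14\Rightarrow X_j\le-\tfrac34.$$

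Finding a consistent point is PPAD-hard. In PURE-CIRCUIT we may assume that each node feeds at most one gate. Indeed, repeated uses of a node can be replaced by the leaves of a PURIFY tree, which copy the node whenever its value is $0$ or $1$.

For a NOR gate with inputs $i,k$, give its output the form $-X_i-X_k-1$. For a PURIFY gate with input $i$, give its outputs the forms $X_i+\frac12$ and $X_i-\frac12$. Decode $X_i\ge\frac34$ as $1$, decode $X_i\le-\frac34$ as $0$, and decode other values as $\bot$.

The NOR form is at least $\frac12$ if both inputs are $0$, and at most $-\frac34$ if either is $1$. One of the two PURIFY forms always has magnitude at least $\frac12$. If $|X_i|\ge\frac34$, both have the sign of $X_i$ and magnitude at least $\frac14$. So a consistent point solves the circuit.

**Step 2: the instance.** Throughout this proof, implied constants depend only on $\lambda$. Choose an integer $K$ large in terms of $\lambda$. Then let $N\ge K^2$ be any integer that is large in terms of $K$ and $\lambda$. Put
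$$H=N^2,\quad p=1/N,\quad\eta=\sqrt p,\quad\Lambda=\lambda\log2,\quad\sigma=1/\lceil1+\lambda\rceil,\quad\kappa=1+\sigma.$$

The function $G(u)=2\kappa u/(\kappa^2-u^2)$ is odd and has $G'\ge1$ on $[-1,1]$. Also $G(1)>1/\sigma>\Lambda+1$. Let $u_*\in(0,1)$ solve $G(u_*)=\Lambda$, and put
$$q=\frac{\kappa+u_*}{2\kappa}\in(0,1),\qquad\chi=\frac{1-u_*}{2(\kappa+\Lambda u_*)}>0.$$
For an integer $T\ge H\log(nH)$, let $\epsilon_0=Kp/T$ and $\delta=1-(1-\epsilon_0)^T$. Then $\delta=Kp+O(p)$ and $\delta^2\le p$.

The expert is uniform. There are three kinds of states.

- *Lanes.* The states $x_0,\dots,x_T$ and $x'_0,\dots,x'_T$ have one action each. The initial distribution is uniform on $\{x_0,x'_0\}$.
- *Choice states.* The states $s_j,s'_j$, for $j\le n$, have actions $+$ and $-$.
- *Absorbing states.* The states $z_j^+$ and $o^+$ have two actions. The states $z_j^-$ and $o^-$ have one.

For $t<T$, the model moves from $x_t$ to $x_{t+1}$ and from $x'_t$ to $x'_{t+1}$. The true dynamics instead send $x_t$ to $x'_{t+1}$ with probability $\epsilon_0$. **This is the only difference between $P$ and $\hat P$.**

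Let $Z=n(3+\sigma)$. From $x_T$, move to each $s_j$ with probability $1/Z$, to each $z_j^\pm$ with probability $\sigma/(2Z)$, and to each $o^\pm$ with probability $n/Z$. From $x'_T$, do the same with $s'_j$ in place of $s_j$.

Action $\pm$ at $s_j$ or $s'_j$ leads to $z_j^\pm$ with probability $1-p$. With the remaining probability, $s'_j$ moves to $o^-$, and $s_j$ moves according to a distribution $\nu_j^\pm$.

To define $\nu_j^\pm$, let $o[t]$ be a rational distribution on $\{o^+,o^-\}$ whose mass on $o^+$ is within $p$ of $t$. The pair $(\nu_j^+,\nu_j^-)$ is the average of three pairs of distributions:

- $(o[q+\chi\delta\theta_j],\,o[q])$;
- $(z_i^-,\,o[q])$ for each $i$ with $W_{ji}=1$, and $(o[q],\,z_i^-)$ for each $i$ with $W_{ji}=-1$;
- as many copies of $(o^-,o^-)$ as are needed to make three.

The instance is computable in time polynomial in $n$ and $T$. A penalty supported on the lanes does not affect (3), since lane states have one action and cannot be re-entered.

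**Step 3: the fixed-point equations.** Each choice state has model occupancy $\mu=(1-\gamma)\gamma^{T+1}/(2Z)$. In contrast,
$$d_E(s_j)=(1-\delta)\mu,\qquad d_E(s'_j)=(1+\delta)\mu.$$
Write $\pi(\pm|s_j)=(1\pm\xi_j)/2$ and $\pi(\pm|s'_j)=(1\pm\xi'_j)/2$. Define $u_j,X_j\in(-1,1)$ by
$$\xi_j=u_j+(1-u_j)X_j,\qquad\xi'_j=u_j-(1-u_j)X_j.$$

For an absorbing state $z$, let $v(z)=2\beta V^\pi(z)/H$, evaluated at $Q_\pi$. Then
$$v(z)=w(z)/d(z)+\lambda\,\mathrm{Ent}(\pi(\cdot|z)),$$
where $\mathrm{Ent}$ is Shannon entropy. Put
$$D_j=v(z_j^+)-v(z_j^-),\qquad R_j=\mathbb E_{\nu_j^+}v-\mathbb E_{\nu_j^-}v,\qquad f_k(\xi)=\lambda\log\frac{1+\xi}{1-\xi}+\frac{k}{1-\xi}-\frac k{1+\xi}.$$
By (6), condition (3) at $s'_j$ and $s_j$ says that the quantities
$$E'_j=f_{1+\delta}(\xi'_j)-\gamma H(1-p)D_j,\qquad E_j=f_{1-\delta}(\xi_j)-\gamma H(1-p)D_j-\gamma HpR_j \tag{10}$$
have magnitude at most $\lambda\eta$.

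At a two-action absorbing state with probabilities $(1\pm\xi)/2$, condition (3) says $|f_k(\xi)|\le\lambda\eta$, where $k=d_E/d$. The uniform policy satisfies this with zero error. Since $|f_k(\xi)|\ge2\lambda|\xi|$, any solution has $|\xi|\le\eta/2$, and hence entropy $\log2+O(p)$. From now on we consider only policies with $|\xi|\le\eta/2$ at these states.

By (8), $w(s)=0$ on lanes and choice states. Consequently
$$w(s_j,\pm)+w(s'_j,\pm)=\mp\mu\omega_j,\qquad\omega_j=u_j-\delta(1-u_j)X_j.$$
At most two choice states reach $z_j^-$ through the distributions $\nu$. Hence
$$(1-\gamma)d(z_j^\pm)=\mu(\kappa\pm u_j+O(p))\ge\sigma\mu,\qquad(1-\gamma)w(z_j^\pm)=\mu(\mp\omega_j+O(p)).$$
Likewise $(1-\gamma)d(o^\pm)=\Theta(n\mu)$ and $(1-\gamma)w(o^\pm)=O(np\mu)$. Dividing gives
$$\begin{aligned}v(z_j^+)&=\Lambda-\frac{\omega_j}{\kappa+u_j}+O(p),&\qquad v(o^+)&=\Lambda+O(p),\\ v(z_j^-)&=\frac{\omega_j}{\kappa-u_j}+O(p),&v(o^-)&=O(p).\end{aligned} \tag{11}$$
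In particular, $R_j=O(1)$ and
$$D_j=\Lambda-\frac{2\kappa\omega_j}{\kappa^2-u_j^2}+O(p)=\Lambda-G(u_j)+O(\delta). \tag{12}$$

**Step 4: every $\eta$-fixed point has $D_j=O(p)$.** Let $M=O(1)$ bound all $|R_j|$. Suppose that $|D_j|>(2M+4)p$, and let $\tau$ be the sign of $D_j$.

By (10), both $\tau f_{1-\delta}(\xi_j)$ and $\tau f_{1+\delta}(\xi'_j)$ are at least $2\gamma N-\lambda\ge N$. For $k\le2$, the value $f_k(\xi)$ has the sign of $\xi$ and magnitude $O(1/(1-|\xi|))$. Thus $\xi_j$, $\xi'_j$ and $u_j$ all equal $\tau+O(p)$.

Now (12) gives $D_j=\Lambda-\tau G(1)+O(\delta)$. This has sign $-\tau$, a contradiction.

**Step 5: the forms $L_j$ appear.** Assume only that $D_j=O(p)$ for all $j$. Since $G'\ge1$, equation (12) gives $u_j=u_*+O(\delta)$. It also gives
$$\omega_j=\Lambda(\kappa^2-u_j^2)/(2\kappa)+O(p). \tag{13}$$
Subtract the identity $u_*=\Lambda(\kappa^2-u_*^2)/(2\kappa)$ and use $\delta^2\le p$. The result is
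$$(u_j-u_*)(1+\Lambda u_*/\kappa)=\delta(1-u_*)X_j+O(p).$$
Combining this with (11) and (13),
$$v(z_j^-)=\Lambda\frac{\kappa+u_j}{2\kappa}+O(p)=\Lambda(q+\chi\delta X_j)+O(p).$$
Also $\mathbb E_{o[t]}v=\Lambda t+O(p)$. The definition of $\nu_j^\pm$ therefore gives $R_j=\frac13\Lambda\chi\delta L_j(X)+O(p)$. Since $Hp=N$ and $N\delta=K+O(1)$,
$$E_j-E'_j=\Psi_j-\tfrac13\Lambda\chi K\,L_j(X)+O(1),\qquad\Psi_j=f_{1-\delta}(\xi_j)-f_{1+\delta}(\xi'_j). \tag{14}$$
The bound on the error term does not depend on $K$.

Let $I=[u_*/2,(1+u_*)/2]$, which contains $u_j$ for large $N$. For $u_j\in I$, both $\xi_j$ and $\xi'_j$ are at least $u_*-1$. Moreover,
$$1-\xi_j=(1-u_j)(1-X_j),\qquad1-\xi'_j=(1-u_j)(1+X_j).$$
The formula for $f_k$ then yields
$$-O\Big(\frac1{1+X_j}\Big)\le\Psi_j\le O\Big(\frac1{1-X_j}\Big), \tag{15}$$
$$\operatorname{sign}(X_j)\,\Psi_j\ge\frac1{2(1-|X_j|)}-O(1). \tag{16}$$

**Step 6: consistency and coverage.** At an $\eta$-fixed point, Steps 4 and 5 give $\Psi_j=\frac13\Lambda\chi KL_j(X)+O(1)$.

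If $L_j(X)\ge\frac14$, then $\Psi_j=\Omega(K)$, and (15) forces $X_j\ge\frac34$ for large $K$. The negative case is symmetric. So $X$ is consistent, and by Step 1 finding an $\eta$-fixed point is PPAD-hard.

Since $|L_j|\le3$, inequality (16) gives $1-|X_j|=\Omega(1/K)$. Hence every action has probability $\Omega(1/K)$.

On lanes and choice states, $d/d_E=1+O(\delta)$. Both $d$ and $d_E$ are $\Theta(H\mu)$ at $z_j^\pm$ and $\Theta(Hn\mu)$ at $o^\pm$. So every $\eta$-fixed point is $C$-covered with $C=O(K)$.

**Step 7: existence and multiplicity.** Use the uniform policy at absorbing states. Let $J_j=[-1+K^{-2},1-K^{-2}]$. On the box $I^n\times\prod_jJ_j$, consider the continuous map
$$(u,X)\mapsto\operatorname{clip}\big(u-E',\;X-(E-E')\big),$$
where each coordinate is clipped to its interval. By Brouwer's theorem, some point of the box is mapped to itself. Consider such a point.

On the box, the $f$-terms in (10) are $O(K^2)$. By (12), $D_j\ge\Omega(1)$ at the lower end of $I$, and $D_j\le-\Omega(1)$ at the upper end. Thus $E'_j$ is negative at the lower end and positive at the upper end. Our point therefore has every $u_j$ in the interior of $I$, and $E'=0$.

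It follows that $D_j=O(K^2/H)=O(p)$ for all $j$, so (14) applies. By (14) and (16), $E_j-E'_j$ would be negative at the lower end of $J_j$ and positive at the upper end, since $K^2/2$ dominates $O(K)$. So $X_j$ is interior too, and $E=E'=0$. This is an exact fixed point.

For multiplicity, take $L_j(X)=X_j$. Choose each $J_j$ to be either $[\frac34,1-K^{-2}]$ or its reflection about $0$. By (14) and (15), $E_j-E'_j$ is negative at $X_j=\frac34$ and positive at $X_j=-\frac34$. The same argument then gives a fixed point in each of $2^n$ disjoint boxes.

**Step 8: the model error.** The largest $\ell_1$ error is $2\epsilon_0$. The only nonzero entries of $b$ are
$$b(x_{t+1})=-b(x'_{t+1})=\gamma\epsilon_0d_E(x_t).$$
Since $d_E(x'_{t+1})\ge d_E(x_{t+1})=\gamma(1-\epsilon_0)d_E(x_t)$, we have $\varepsilon\le2\epsilon_0$.

Finally, $\min d_E=\Omega(\mu)$, so $\ell=O(T/H+\log(nH))=O(T/H)$. Therefore
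$$2\epsilon_0=\frac{2K}{\sqrt H\,T}=O\Big(\frac K{H^{3/2}\ell}\Big).$$
Taking $T=\lceil H\log(nH)\rceil$ proves Theorem 3.5. Fixing $H$ and also requiring $T\ge2K/\bar\varepsilon$ proves Corollary 3.6. ∎

### C.6 Proof of Theorem 3.7

Every $Q$ can be written as $\alpha(\log\pi+V)$, where $\pi=\operatorname{softmax}(Q/\alpha)$ and $V$ is an arbitrary state function. Put $R=\log\pi+V-\gamma PV$. With $\hat P=P$ and $U=0$, the flow equations reduce (2) to
$$\mathcal J(Q)=\alpha\Big(\mathbb E_{\rho_E}[\log\pi]-\tfrac\lambda2\mathbb E_\rho[R^2]\Big).$$
It therefore suffices to show that the infimum of
$$\mathcal C(\pi,V)=H\Big(\mathbb E_{d_E}\mathrm{KL}(\pi_E\|\pi)+\tfrac\lambda2\mathbb E_\rho[R^2]\Big)=H\,\mathbb E_{\rho_E}[\log\pi_E]-\frac H\alpha\mathcal J(Q)$$
is NP-hard to approximate within an additive constant.

**The instance.** Take a graph with $m$ edges and no isolated vertices, and put $H=m^2$. Asymptotic notation refers to $m\to\infty$, uniformly over graphs. The expert is uniform, and the states are as follows.

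| State | Initial mass | Transitions |
|---|---|---|
| $o^+$ | $1/8$ | two actions, absorbing |
| $o^-$ | $1/8$ | one action, absorbing |
| $z$ | $1/4$ | one action, uniform on $\{o^+,o^-\}$ |
| vertex $i$ | $\deg(i)/(8m)$ | action $\pm$ leads to $o^\pm$ |
| edge $\{i,j\}$ | $1/(4m)$ | $+$ is uniform on $\{i,j\}$, and $-$ leads to $z$ |

At an edge, $Hd=Hd_E=1/(4m)$. At a vertex, $Hd_E=(1+\gamma/2)p_0$ and $p_0\le Hd\le2p_0$. So $k=d/d_E$ lies in $[2/3,2]$ at all of these states. The vertices have total weight $\sum_iHd_E(i)=3/8+O(1/H)$.

**The local cost.** At an edge or vertex $s$, write
$$x=\pi(+|s),\quad t=x(1-x),\quad y=\log\frac x{1-x},\quad\Delta=\gamma\big(PV(s,+)-PV(s,-)\big).$$
Let $\bar R(s)=\mathbb E_{a\sim\pi}R(s,a)$. The state contributes $Hd_E\,\phi+\frac\lambda2Hd\,\bar R^2$ to $\mathcal C$, where
$$\phi=-\tfrac12\log(4t)+\tfrac{\lambda k}2\,t\,(y-\Delta)^2.$$
Both terms of $\phi$ are nonnegative. For $|\Delta|\ge1$ we claim that
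$$\phi\ge\log|\Delta|-O(1). \tag{17}$$
If $|y|\ge|\Delta|/2$, this follows from $t\le e^{-|y|}$. Otherwise,
$$\phi\ge\log|\Delta|-\tfrac12\log(4t\Delta^2)+\lambda t\Delta^2/12,$$
and the sum of the last two terms is bounded below.

Let $\nu$ be the smallest fraction of edges left uncut by any cut. We show that
$$\inf\mathcal C=(3/8+\nu/4)\log H+O(1). \tag{18}$$

**Upper bound.** Fix an optimal cut. Let each vertex choose its side with probability $1-H^{-2}$. Use the uniform policy at $o^+$ and at cut edges, and use $x=H^{-2}$ at uncut edges.

Let $V$ be the discounted entropy value of this policy, so that $\bar R=0$ everywhere. Then $V(o^-)=0$, $V(o^+)=H\log2$ and $V(z)=\frac12\gamma H\log2$. At a vertex, $V$ is within $O(1)$ of $0$ or of $\gamma H\log2$, according to its side.

Cut edges thus have $\Delta=O(1)$ and $\phi=O(1)$. Vertices and uncut edges have $\Delta=O(H)$ and $\phi=\log H+O(1)$. The states $o^\pm$ and $z$ cost nothing. Summing gives the upper bound in (18).

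**Lower bound.** By the upper bound, it suffices to consider $(\pi,V)$ with $\mathcal C\le\log H$.

At $o^\pm$, both occupancies are at least $1/8$. The KL term and $\bar R^2$ are therefore $o(1)$ there. This gives $V(o^-)=o(H)$ and $V(o^+)=H\log2+o(H)$. Since $Hd(z)\ge1/4$, also $V(z)=\frac12H\log2+o(H)$.

At each vertex we now have $\Delta=\Theta(H)$. Its weights are at least $1/(8m)$, so $\phi$ and $\bar R^2$ are $O(m\log H)$. The first term of $\phi$ gives $|y|=O(m\log H)=o(H)$. The second then gives $t=o(1)$.

Rounding $x$ at each vertex defines a cut. According to its side, the vertex has value $o(H)$ or $H\log2+o(H)$. Every uncut edge therefore has $|\Delta|=\Theta(H)$. Applying (17) at all vertices and uncut edges proves (18).

An additive constant approximation of $\inf\mathcal C$ thus determines $\nu$ within $O(1/\log m)$. A maximum cut contains at least half of the edges, so this approximates MAX-CUT within a factor $1-o(1)$. That is NP-hard by [5]. ∎
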